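# BASIC NORMALS TO PREFERENCE LEVEL SETS IN MULTIOBJECTIVE OPTIMIZATION WITH EQUILIBRIUM CONSTRAINTS: THREE CRITERIA VERSUS FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich's necessary conditions for multiobjective problems with equilibrium constraints place the cost multiplier in an extended normal cone, which collects normals to all nearby level sets of the preference. We ask when the basic normal cone to the optimal level set alone suffices, under the same qualification conditions. For finite-dimensional problems with semialgebraic data, and for utilities that are coordinates of homeomorphisms of $\mathbb R^m$, it always suffices if and only if $m\le3$. For $m=2$ the result extends to nonsmooth data in Asplund spaces and to any preference, transitive or not, whose optimal level set is solid and has locally connected interior. For $m\ge4$ we construct a utility that is a coordinate of a bi-Lipschitz homeomorphism, together with a problem having a linear cost and one linear complementarity constraint. Every feasible point of this problem is optimal, and none has a nonzero multiplier in the basic cone. A variant rules out the Clarke normal cone as well.

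**Key words.** multiobjective optimization – preference relations – equilibrium constraints – nonconvex separation – normal cones – necessary optimality conditions

**Mathematics Subject Classification:** 90C29, 90C33, 49J52, 49J53

## 1 Introduction

We consider the problem

$$\text{minimize } f(x,y)\in\mathbb R^m\text{ with respect to }\prec\quad\text{subject to}\quad y\in S(x). \tag{1.1}$$

It is a multiobjective optimization problem with equilibrium constraints (MOPEC) when

$$S(x)=\{y\in Y\mid 0\in q(x,y)+Q(x,y)\}$$

for some $q\colon X\times Y\to P$ and $Q\colon X\times Y\rightrightarrows P$. Put $\mathcal L(z):=\{z'\mid z'\prec z\}$. A feasible pair $(\bar x,\bar y)$ with value $\bar z$ is *locally optimal* if no nearby feasible pair has its value in $\mathcal L(\bar z)$.

For a broad class of preferences, and under qualification conditions recalled in Section 2, Mordukhovich [10, Theorems 3.2 and 3.4] obtained the necessary conditions

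$$0\in D^*f(\bar x,\bar y)(z^*)+N((\bar x,\bar y);\operatorname{gph}S), \tag{1.2}$$

$$0\in\partial\langle z^*,f\rangle(\bar x,\bar y)+\partial\langle p^*,q\rangle(\bar x,\bar y)+D^*Q(\bar x,\bar y,\bar p)(p^*), \tag{1.3}$$

where $\bar p=-q(\bar x,\bar y)$. His multiplier $z^*\ne0$ lies in the *extended* normal cone

$$N_+(\bar z;\operatorname{cl}\mathcal L(\bar z))=\operatorname*{Lim\,sup}_{z,z'\to\bar z}\widehat N(z';\operatorname{cl}\mathcal L(z)).$$

This cone depends on all nearby level sets, although optimality depends only on $\mathcal L(\bar z)$. Our subject is the stronger conclusion

$$0\ne z^*\in N(\bar z;\operatorname{cl}\mathcal L(\bar z)). \tag{1.4}$$

The earlier results we know of reach (1.4) in two ways. Zhu [17] and Ye and Zhu [16] impose a regularity condition that identifies the two cones; see [2, 11] for the theory without it. Bao and Mordukhovich [1] assume asymptotic closedness, which lets small translations move the closed level set locally into the preferred set. The extremal principle then applies, as in the separation theorem of Borwein and Jofré [4].

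We replace these assumptions by topological ones. Call $u\colon\mathbb R^m\to\mathbb R$ a *topologically regular utility* if it is a coordinate of a homeomorphism of $\mathbb R^m$ onto itself. The relation $z\prec z'\iff u(z)<u(z')$ is then a preference in the sense of [10]. For such utilities we prove the following.

- If $m\le2$, then (1.4) holds for all the data allowed in Theorems 3.2 and 3.4 of [10].
- If $m=3$, it holds whenever $f$ and $S$ are semialgebraic. The utility need not be semialgebraic or Lipschitzian.
- If $m\ge4$, it can fail at every solution of a linear MOPEC.
- For smooth problems on manifolds, with cost derivative of rank $k$, it always holds if and only if $k=0$ or $k\ge m-2$.

The case of $m=3$ with arbitrary nonsmooth data is not settled here.

The positive results cannot be obtained by translating the level set. For instance, the planar cusp $\mathcal L=\{z_1>0,\ z_1^2<z_2<2z_1^2\}$ is topologically a half-plane. Yet no small translation moves its closure locally into $\mathcal L$: if $(t,\sigma)\in\mathcal L$, then $(t,t^2)+(t,\sigma)\notin\mathcal L$.

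Dimension four also occurs in Bressan's counterexample [5] on intersecting a Clarke cone with a Boltyanskii cone. That is a different separation question. In our example one of the two sets is a straight line.

Section 2 collects the tools. Sections 3 and 4 treat two and three criteria, and Section 5 contains the counterexamples. We follow the notation of [9, 10]. In addition, $B_r$ is the closed ball of radius $r$ about the origin, $\mathbb S^{m-1}$ is the unit sphere, $T(z;C)$ is the contingent cone, and $\Pi^\circ$ is the polar of a cone $\Pi$.

## 2 Variational and Topological Tools

Throughout, $A:=\operatorname{cl}\mathcal L(\bar z)$ and $U:=\operatorname{int}A$. An open set $O$ is *locally connected at* $z\in\operatorname{cl}O$ if every neighborhood $W$ of $z$ contains a neighborhood $W'$ such that $O\cap W'$ lies in one component of $O\cap W$.

**Definition 2.1 (classes of level sets).** The level set $\mathcal L(\bar z)$ is:

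(a) *solid* if $\bar z\in A$ and, near $\bar z$, one has $U\subset\mathcal L(\bar z)$ and $A=\operatorname{cl}U$;

(b) *locally flat* if it is solid and a homeomorphism of a neighborhood $W$ of $\bar z$ onto $\mathbb R^m$ takes $A\cap W$ onto a closed half-space.

Topologically regular utilities have locally flat level sets. In the locally flat case, both $U$ and $\mathbb R^m\setminus A$ are locally connected at each point of $W\cap\operatorname{bd}A$.

The assumptions on the data are those of Theorems 3.2 and 3.4 in [10], respectively. SNC stands for sequential normal compactness at the reference point.

**(H1)** The spaces $X,Y$ are Asplund, $f$ is continuous, $\operatorname{gph}S$ is locally closed, either $f$ or $S$ is SNC, and
$$D^*f(\bar x,\bar y)(0)\cap\big(-N((\bar x,\bar y);\operatorname{gph}S)\big)=\{0\}.$$

**(H2)** The spaces $X,Y,P$ are Asplund, $f$ and $q$ are strictly Lipschitzian, $\operatorname{gph}Q$ is locally closed, and either $\dim P<\infty$ or $Q$ is SNC. The Fredholm qualification condition holds: (1.3) with $z^*=0$ forces $p^*=0$.

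Write $E:=X\times Y$ and
$$G:=\{(\xi,z)\in E\times\mathbb R^m\mid \xi\in\operatorname{gph}S,\ z=f(\xi)\}.$$
Translate $(\bar x,\bar y,\bar z)$ to the origin. For a solid level set, optimality implies that $G$ misses $E\times U$ near $0$. It will suffice to find

$$z^*\in N(0;A)\setminus\{0\}\quad\text{with}\quad(0,-z^*)\in N(0;G). \tag{2.1}$$

Indeed, under (H1) the intersection rule [9, Corollary 3.5], applied to $\operatorname{gph}f$ and $\operatorname{gph}S\times\mathbb R^m$, turns (2.1) into (1.2). Assumption (H2) implies (H1). It also gives the scalarization formula and the estimate of $N(\cdot;\operatorname{gph}S)$ in [10, (2.6) and (3.19)], which turn (1.2) into (1.3).

Closed sets $C_1,C_2\subset\mathbb R^m$ are *transversal* at a common point $z$ if $N(z;C_1)\cap(-N(z;C_2))=\{0\}$. We use these standard facts; see [8, 9, 14].

**(F1)** Transversality persists at nearby common points. It implies a local bound
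$$\operatorname{dist}(\cdot\,;C_1\cap C_2)\le\text{const}\,\big(\operatorname{dist}(\cdot\,;C_1)+\operatorname{dist}(\cdot\,;C_2)\big).$$
By the extremal principle, transversal sets cannot be made disjoint in a fixed neighborhood of $z$ by arbitrarily small translations.

**(F2)** For closed $C\subset\mathbb R^m$ one has $N(0;T(z;C))\subset N(z;C)$ and $T(z;C)^\circ=\widehat N(z;C)$. Moreover, $N(z;C)\ne\{0\}$ at boundary points.

**(F3)** If a closed cone $T$ and a closed convex cone $\Pi$ are transversal at $0$, then $T\cap\operatorname{ri}\Pi\ne\emptyset$. This follows from (F1) on translating $\Pi$ along a vector of $\operatorname{ri}\Pi$.

For a set $G\subset E\times\mathbb R^m$ containing $0$, let $M(G)$ consist of those $v$ for which $(0,-v)$ is a *norm* limit of Fréchet normals to $G$ at points tending to $0$. This is a closed cone, and $(0,-v)\in N(0;G)$ for every $v\in M(G)$. We use the sum norm on $E\times\mathbb R^m$.

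**Lemma 2.2 (uniform descent).** *Let $E$ be Asplund and let $G$ be closed around $0\in G$. Let $\Theta\subset\mathbb R^m\setminus M(G)$ be nonempty, compact and convex, with support function $\sigma$. Then there are $c,r>0$ with the following property. For $g_0=(\xi_0,z_0)\in G\cap B_r$, $b\in\mathbb R^m$ and $0<t\le r$, some $g=(\xi,z)\in G$ satisfies*
$$\|g-g_0\|\le t,\qquad \sigma(z-b)\le\sigma(z_0-b)-ct.$$

**Proof.** Choose $c,r$ so that $G\cap B_{3r}$ is closed and no Fréchet normal to $G$ at a point of $B_{3r}$ lies within $3c$ of $\{0\}\times(-\Theta)$. Suppose the assertion fails. Ekeland's principle then gives $g_1\in G$, within $t/2$ of $g_0$, that locally minimizes $\sigma(z-b)+2c\|g-g_1\|$ on $G$. All subgradients of $\sigma$ lie in $\Theta$. The fuzzy sum rule [9, Theorem 2.33] therefore produces a normal of the excluded kind. △

## 3 Necessary Conditions for MOPECs with Two Criteria

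With two criteria, connectedness suffices. Neither transitivity nor any property of the other level sets is used.

**Theorem 3.1 (basic multipliers for two criteria).** *Let $m\le2$ and let $(\bar x,\bar y)$ be locally optimal in (1.1). Suppose that $\mathcal L(\bar z)$ is solid and that $U$ is locally connected at $\bar z$. Then (1.2) holds under (H1), and (1.3) holds under (H2), with a multiplier satisfying (1.4).*

**Proof.** We establish (2.1). Let $M$ and $N$ be the compact sets of unit vectors in $M(G)$ and $N(0;A)$. If they meet, we are done. So assume $M\cap N=\emptyset$.

Suppose first that some $e$ satisfies $\langle n,e\rangle<0$ for all $n\in N$. Then $A$ is epi-Lipschitzian in the direction $e$, so $z+te\in U$ for $z\in A$ near $0$ and small $t>0$; see [14, 6.36 and 6.38]. Hence $G$ and $E\times A$ form an extremal system. Since $E\times A$ is SNC, the exact extremal principle [9, Theorem 2.22] gives (2.1).

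This covers $m=1$. It also covers the case in which $M$ contains a closed half-circle. We show that the remaining case is impossible.

*Step 1: almost nearest points.* Take $a_k\in U$ with $a_k\to0$, and put $\eta_k=|a_k|^{1/2}$. Ekeland's principle gives $g_k=(\xi_k,z_k)\in G$ with $\|g_k\|\le\eta_k$ and

$$|z-a_k|\ge|z_k-a_k|-\eta_k\|g-g_k\| \tag{3.1}$$

for all $g=(\xi,z)\in G$ in a fixed ball about $0$. Since $z_k\notin U$, we may set $v_k=(z_k-a_k)/|z_k-a_k|$ and assume that $v_k\to v$. The fuzzy sum rule shows that $v\in M$.

The component of $M$ containing $v$ is an arc of length less than $\pi$. Enlarge it slightly to a closed arc of length less than $\pi$ that misses $N$, contains $v$ in its interior, and has endpoints $w_1,w_2\notin M$, listed counterclockwise.

*Step 2: a preferred point beyond $z_k$.* Apply Lemma 2.2 to the set $A$, with $E=\{0\}$ and $\Theta=-[w_1,w_2]$. Start at $a_k$, with $b=z_k$ and $t=2|z_k-a_k|/c$. This gives points $p_k\in A$ with $p_k\to0$ and

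$$\langle w_i,p_k-z_k\rangle>0,\qquad i=1,2. \tag{3.2}$$

By density we may take $p_k\in U$.

*Step 3: two barriers.* Apply the lemma to $G$ with $\Theta=\{w_i\}$, choosing $c$ and a small $r$ common to $i=1,2$. For large $k$, iterate it from $g_k$, making $l$ steps with $t=r/(2l)$. Project the resulting points to $\mathbb R^2$, interpolate linearly, and let $l\to\infty$. The Arzelà–Ascoli theorem and (3.1) give $1$-Lipschitz curves $\gamma_i\colon[0,r/2]\to\mathbb R^2\setminus U$ with $\gamma_i(0)=z_k$ and

$$\langle w_i,\gamma_i(s)-z_k\rangle\le-cs,\qquad |\gamma_i(s)-a_k|\ge|z_k-a_k|-\eta_ks. \tag{3.3}$$

Fix a large $k$. Local connectedness provides a polygonal path from $p_k$ to $a_k$ in $U\cap B_{cr/4}$. Together with $[a_k,z_k]$ and $[z_k,p_k]$, it forms a loop $\Gamma\subset B_{cr/4}$.

For $s>0$, neither barrier meets $\Gamma$. The barriers miss the path in $U$, and they miss $[z_k,p_k]$ by (3.2) and (3.3). If $\gamma_i(s)\in[a_k,z_k]$, then (3.3) gives $cs\le|\gamma_i(s)-z_k|\le\eta_ks$, which is false for large $k$. Both barriers end outside $B_{cr/4}$. Hence $\Gamma$ has winding number zero about every $\gamma_i(s)$ with $s>0$.

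*Step 4: the barriers start on opposite sides.* Measure angles from $v_k$. Let $w_1,w_2$ have angles $\alpha<0<\beta$; these stay away from $0$ as $k\to\infty$. For small $s>0$, (3.3) implies
$$\langle v_k,\gamma_i(s)-z_k\rangle\ge-(2\eta_k/c)\,|\gamma_i(s)-z_k|.$$
Thus $\gamma_i(s)-z_k$ has an angle $\vartheta_i$ with $|\vartheta_i|\le\pi/2+\varepsilon$, where $\varepsilon<\min\{|\alpha|,\beta,\pi/2\}$ for large $k$. Let $\vartheta$ be the angle of $p_k-z_k$. Then (3.2) and (3.3) give
$$-\pi<\vartheta_2<\beta-\pi/2<\vartheta<\alpha+\pi/2<\vartheta_1<\pi.$$
The vector $a_k-z_k$ has angle $\pi$. So $\gamma_1(s)$ and $\gamma_2(s)$ lie on opposite sides of the only strand of $\Gamma$ near $z_k$. Their winding numbers differ by one, a contradiction. △

**Example 3.2 (the role of connectedness).** Let $u(z)=z_1^2-z_2^2-\dots-z_m^2$, and minimize $f(y)=(y,0,\dots,0)$ over $\mathbb R$. The point $y=0$ is optimal, and (1.2) means $z_1^*=0$. Every basic normal to $\{u\le0\}$ at the origin satisfies $u(z^*)=0$, so (1.4) fails.

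For $m=2$ the level set has two components, so connectedness cannot be omitted from Theorem 3.1. For $m=3$ it is solid and locally connected at the origin, so three criteria require a stronger assumption.

## 4 Semialgebraic MOPECs with Three Criteria

We start with a separation result valid in every dimension.

**Lemma 4.1 (separation from manifolds of small codimension).** *Let the level set be locally flat at $0$. Let $V\ni0$ be a $C^1$ submanifold of $\mathbb R^m$, of codimension $j\le2$, that misses $U$. Then some nonzero element of $N(0;A)$ is orthogonal to $V$ at $0$.*

**Proof.** The case $j=0$ cannot occur, because $0\in\operatorname{cl}U$. After a diffeomorphism, write $z=(z',z'')\in\mathbb R^j\times\mathbb R^{m-j}$ and $V=\{z'=0\}$.

Suppose the conclusion fails. By the coderivative criterion [14, Theorem 9.40], the mapping $z'\mapsto\{z''\mid(z',z'')\in A\}$ is Lipschitz-like around the origin, with some modulus $\ell$. Consequently, every sufficiently short rectifiable path in $\mathbb R^j$ lifts to $A$, from any point of $A$ near $0$ above its starting point. The lift is at most $1+\ell$ times as long. To see this, lift the vertices of finer and finer partitions and pass to a limit.

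If $j=1$, lifting shows that $A$, and hence $U$, has points arbitrarily near $0$ on both sides of $V$. This contradicts local connectedness.

Let $j=2$. Choose a small open neighborhood $W$ of $0$ with $U\cap W$ simply connected. Then $\arg z'$ has a continuous branch $\theta$ on $U\cap W$. Since $U$ is locally connected at its boundary points, $\theta$ extends continuously to $(A\cap W)\setminus V$.

Take $z\in U$ very near $0$ and put $\varrho=|z'|$. From $z'$, move radially to radius $\varrho/n$, make $n$ turns about the origin, and move back out. This path has length at most $(2+2\pi)\varrho$. Its lift from $z$ therefore ends at a point $z_n$ of a compact subset of $(A\cap W)\setminus V$ that does not depend on $n$. But $\theta(z_n)=\theta(z)+2\pi n$, contradicting the continuity of $\theta$. △

**Corollary 4.2 (smooth problems).** *Let $X,Y$ be finite-dimensional, let $\operatorname{gph}S$ be a $C^1$ manifold, and let $f$ be $C^1$. Suppose that, at a locally optimal point with locally flat level set, the derivative of $f|_{\operatorname{gph}S}$ has rank $k=0$ or $k\ge m-2$. Then (1.2) holds with (1.4).*

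**Proof.** If $k=0$, any nonzero normal will do. Otherwise, restrict $f$ to a small $k$-dimensional feasible submanifold on which it is an embedding. Apply Lemma 4.1 to its image. △

The next lemma is specific to three dimensions.

**Lemma 4.3 (a convex barrier between cones).** *Let $T_1,T_2\subset\mathbb R^3$ be nonzero closed cones with $T_1\cap T_2=\{0\}$ and with $T_1\cap\mathbb S^2$ connected. Let $N_1\supset N(0;T_1)$ and $N_2\supset-N(0;T_2)$ be closed cones with $N_1\cap N_2=\{0\}$. Then there is a closed convex cone $\Pi$, with nonempty interior and with $C^1$ boundary away from $0$, such that:*

(a) *$\Pi\cap T_1=\{0\}$;*

(b) *no inner unit normal to $\Pi$ at a nonzero boundary point belongs to $N_1$.*

**Proof.** Cover $\Lambda_i:=T_i\cap\mathbb S^2$ by open spherical caps of a small radius $\varepsilon$, centered at a finite net in $\Lambda_i$. Call these caps of type $i$. Closed caps of different types are disjoint. Let $F$ be the complement in $\mathbb S^2$ of all the open caps.

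If the nets are fine enough, the following holds at points of $F$. The outer unit normal to a cap of type 1, taken tangent to the sphere, is within $2\varepsilon$ of $N_1\cap\mathbb S^2$. The inner unit normal to a cap of type 2 is within $2\varepsilon$ of $N_2\cap\mathbb S^2$. Indeed, in the limit of vanishing mesh, the center of the cap is a point of $\Lambda_i$ nearest to the boundary point in question. The initial direction of the joining geodesic is then a Fréchet normal to $T_i$.

We take $\varepsilon$ so small that these two closed $2\varepsilon$-neighborhoods are disjoint. After a slight change of the radii, no two boundary circles are tangent and no three meet.

Consider finite families of closed rectifiable curves in $F$ that separate, modulo 2, every center of type 1 from every center of type 2. The boundary of the union of the caps of type 1 is such a family. Curves that separate no such pair modulo 2 can be discarded, and the others have lengths bounded away from zero. By the Arzelà–Ascoli theorem, a family of least total length exists.

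Its curves are locally shortest in $F$. All corners of $F$ have interior angle less than $\pi$, so each curve is a $C^1$ concatenation of great-circle arcs and arcs of cap boundaries. The curves are simple and disjoint. Otherwise we could reconnect two strands at a common point to create a corner, without changing the length or the class modulo 2, and then shorten the family.

Color the complementary regions so that the color changes across every curve. The caps of type 1 then have one color and those of type 2 the other. Let $R$ be the region containing the connected set $\Lambda_1$.

We use the classical fact that a simple closed spherical curve turning toward only one side bounds a spherically convex region on that side. Suppose no boundary curve of $R$ touches a cap of type 2. Then each of them turns only toward $R$. Thus $\operatorname{cl}R$ is an intersection of convex regions, and it generates a convex cone $\Pi_0\supset T_1$ with nonempty interior and $\Pi_0\cap T_2=\{0\}$. Since $\Pi_0^\circ\subset N_1$, this contradicts (F3).

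Hence some boundary curve $\gamma$ of $R$ touches a cap of type 2. Its unit normal pointing away from $R$ is continuous, and is constant along great-circle arcs. Every value of this normal is therefore attained at a contact with a cap. By connectedness, all its values lie in the chosen neighborhood of $N_2$. In particular, $\gamma$ touches no cap of type 1 and turns only away from $R$. The cone $\Pi$ over the closed disc on that side has the required properties. △

**Theorem 4.4 (basic multipliers for three criteria).** *Let $m=3$, let $X,Y$ be finite-dimensional, and let $f$ and $S$ be semialgebraic. Let $(\bar x,\bar y)$ be locally optimal, with $\mathcal L(\bar z)$ locally flat. Then (1.2) holds under (H1), and (1.3) holds under (H2), with a multiplier satisfying (1.4).*

**Proof.** Suppose (2.1) has no solution.

*Step 1: passage to the space of criteria.* Take a semialgebraic Whitney stratification of $G$ compatible with $G_0:=G\cap\{z=0\}$; see [7]. By Whitney's condition (a), basic normals to $G$ at a point annihilate the tangent space of its stratum, as in [3]. Choose a small $\rho>0$ that is a regular value of $|\xi|$ on every stratum of $G_0$, and put
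$$C:=\{z\mid(\xi,z)\in G\text{ for some }|\xi|\le\rho,\ |z|\le\rho\}.$$
This set is compact and semialgebraic, contains $0$, and misses $U$.

Let $-z^*\in N(0;C)$. Lifting Fréchet normals and passing to a limit gives a point $(\xi,0)$ at which $(0,-z^*)$ is a basic normal to $G\cap\{|\xi|\le\rho\}$. If $|\xi|=\rho$, then $(\xi,0)$ is not orthogonal to its stratum. The intersection rule therefore applies and gives
$$(-\lambda\xi,-z^*)\in N((\xi,0);G),\qquad\lambda\ge0.$$
The stratum lies in $\{z=0\}$, so $\lambda=0$. In all cases, $(0,-z^*)\in N((\xi,0);G)$. The normal cone mapping has closed graph, so the failure of (2.1) makes $A$ and $C$ transversal at $0$ for small $\rho$.

*Step 2: choice of a contact point.* Take a semialgebraic Whitney stratification of $\mathbb R^3$ compatible with $C$. We use a theorem of Pawłucki [13]: near all but finitely many points of a one-dimensional stratum, the adjacent two-dimensional strata form finitely many $C^1$ surfaces having that stratum as their common boundary. Make the exceptional points into separate strata.

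Consider the points of $A\cap C$ in a small open neighborhood where transversality and local flatness hold. Choose one whose stratum $V$ has the largest dimension. After a semialgebraic diffeomorphism, this point is $0$ and $V$ is locally a linear subspace. Then $A\cap C\subset V$ near $0$.

Write $T_A=T(0;A)$ and $T_C=T(0;C)$. Semialgebraicity gives $\operatorname{dist}(td;C)=o(t)$ as $t\downarrow0$ for each $d\in T_C$. The distance bound in (F1) now yields

$$T_A\cap T_C\subset V. \tag{4.1}$$

We exclude every possible dimension of $V$.

*Step 3: $\dim V\ge2$.* The set $C$ is not a neighborhood of $0\in\operatorname{cl}U$. Hence $\dim V=2$, and locally $C$ is either $V$ or a half-space. The first case contradicts Lemma 4.1. In the second, $A$ lies locally in the opposite half-space, which contradicts transversality.

*Step 4: $\dim V=1$.* Lemma 4.1 excludes the case in which $C=V$ locally. Thus $C$ contains some of the surfaces adjacent to $V$. In cylindrical coordinates about $V$, each of them is the graph of an angle depending continuously on height and radius, down to radius zero.

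Near $0$, the set $U$ lies in a single component of the complement of $C$ in a small cylinder. This component is a sector bounded by two such surfaces in $C$, which may coincide. Their tangent half-planes bound a closed wedge containing $T_A$, of opening $\omega\in[0,2\pi]$.

Suppose $\omega\le\pi$. Let $n$ be the unit normal at $0$ to one bounding surface, oriented into the sector. It is a limit of Fréchet normals to $C$, while $-n\in T_A^\circ$. This contradicts transversality.

Suppose $\omega>\pi$. The complementary closed wedge $\Pi$, of opening $2\pi-\omega$, is convex and contains $T_C$. By (F2) and (F3), there is $d\in T_A\cap\operatorname{ri}\Pi$. This forces $\omega=2\pi$, so $\Pi$ is the tangent half-plane of a surface in $C$. Then $d\in T_C\setminus V$, contrary to (4.1).

*Step 5: $V=\{0\}$.* We have $T_C\ne\{0\}$, since otherwise $N(0;C)=\mathbb R^3$. The set $T_A\cap\mathbb S^2$ is nonempty and connected. Indeed, it is the decreasing intersection of the continua $\operatorname{cl}\{z/|z|\mid z\in U\cap W_l\}$, where $W_l$ is a neighborhood base with each $U\cap W_l$ connected.

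Apply Lemma 4.3 with $T_1=T_A$, $T_2=T_C$, $N_1=N(0;A)$ and $N_2=-N(0;C)$. For the resulting cone $\Pi$, choose $r>0$ so that $A\cap\Pi\cap B_{2r}=\{0\}$ and no normal in (b) is a Fréchet normal to $A$ at a point of $B_{2r}$. Put $\Pi_r=\Pi\cap B_r$.

Choose an open ball $W\subset B_r$ about $0$ such that $z+(\Pi\cap r\mathbb S^2)$ misses $A$ for every $z\in W$. The set
$$O:=\{z\in W\mid(z+\Pi_r)\cap A=\emptyset\}$$
is open. For fixed $e\in\operatorname{int}\Pi$, it contains $te$ for all small $t>0$.

Let $z\in W\cap\operatorname{cl}O$. Then $A$ misses the interior of $z+\Pi_r$ and its spherical cap. It also misses the lateral boundary away from the vertex, because at a contact point the inner normal would be a Fréchet normal to $A$. So either $z\in O$ or $z\in A$. Thus $O$ is open and closed in $W\setminus A$. By local connectedness of the complement, $O$ contains all points of $\mathbb R^3\setminus A$ near $0$.

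Since $C$ misses $U$, every $z\in C$ near $0$ lies in $\operatorname{cl}O$. Hence $z+te\notin A$ for all such $z$ and $0<t<r/|e|$. This contradicts (F1) and completes the proof. △

## 5 MOPECs with Four or More Criteria

We now show that the bounds in Corollary 4.2 and Theorem 4.4 are exact. The idea is to remove a thin neighborhood of a half-plane that is corrugated at every scale near its edge. Corrugation goes back to Nash [12]. Here we need only the Whitney–Graustein theorem [15]: two smooth immersions of the circle in the plane with equal rotation numbers are smoothly homotopic through immersions.

**Theorem 5.1 (failure of basic and Clarke multipliers).** *Let $m\ge4$. There are a unit vector $e\in\mathbb R^m$ and a coordinate $u$ of a bi-Lipschitz homeomorphism of $\mathbb R^m$ with the following properties.*

(i) *Consider, with the preference given by $u$, the problem*
$$\text{minimize }(x+y)e\quad\text{subject to}\quad0\in y-x+N(y;\mathbb R_+),\qquad x,y\in\mathbb R. \tag{5.1}$$
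*Every feasible point is globally optimal and satisfies (H1) and (H2). At none of them does (1.2) or (1.3) hold with (1.4).*

(ii) *For another locally Lipschitzian, topologically regular utility, (i) remains true with the Clarke normal cone in (1.4).*

(iii) *For each $1\le k\le m-3$, both failures also occur in an unconstrained problem with a linear cost of rank $k$.*

**Proof.** Let $m=4$ first. Write $z=(s,t,w)\in\mathbb R\times\mathbb R\times\mathbb C$, and put $e=(0,1,0)$ and $V=\mathbb Re$.

*Step 1: the corrugation.* The figure eight $c(t)=\sin t+i\sin2t$ has rotation number zero, and so does $\frac12c(2t)$. Hence there is a smooth function $\phi(s,t)$, defined for $\frac12\le s\le1$ and $2\pi$-periodic in $t$, such that $\partial_t\phi\ne0$ and
$$\phi(s,t)=c(t)\ \text{ near }s=1,\qquad\phi(s,t)=\tfrac12c(2t)\ \text{ near }s=\tfrac12.$$
Extend it smoothly to $s>0$ by $\phi(2s,2t)=2\phi(s,t)$. Put $\tau=\partial_t\phi/|\partial_t\phi|$. By periodicity and scaling, there is $K\ge1$ such that

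$$|\phi|\le Ks,\quad|\nabla\phi|\le K,\quad|\partial_t\phi|\ge1/K,\quad|\nabla\tau|\le K/s. \tag{5.2}$$

Setting $\phi=0$ for $s\le0$ makes $\phi$ Lipschitzian on $\mathbb R^2$. With $\delta=1/(4K^2)$ and $\|\zeta\|_1=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$, define
$$O:=\{(s,t,w)\mid s>0,\ \|\bar\tau(w-\phi)\|_1<\delta s\},\qquad A:=\mathbb R^4\setminus O.$$

*Step 2: the utility.* The substitution $\zeta=w-\phi(s,t)$ is bi-Lipschitz. For $s>0$ and $\zeta\ne0$, put
$$\hat\zeta=\zeta/|\zeta|,\qquad\kappa=\|\bar\tau\hat\zeta\|_1-1\in[0,\sqrt2-1],\qquad\zeta'=\zeta+\kappa\min\{|\zeta|,s\}\hat\zeta.$$
Elsewhere put $\zeta'=\zeta$. This substitution preserves $\hat\zeta$, and its inverse is
$$\zeta=\zeta'-\kappa\min\{|\zeta'|/(1+\kappa),s\}\hat\zeta.$$
By (5.2), the local Lipschitz constants of $\kappa$ and $\hat\zeta$ are at most a constant times $1/s+1/|\zeta|$. The minima compensate for this growth, so both substitutions are globally Lipschitzian.

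Since $\delta<1$, we have $|\zeta'|<\delta s$ exactly when $s>0$ and $\|\bar\tau\zeta\|_1<\delta s$. Define
$$u:=\delta s-|\zeta'|.$$
Then $z\mapsto(u,t,\zeta')$ is a bi-Lipschitz homeomorphism of $\mathbb R^4$. Moreover, $u=0$ on $V$, and $\operatorname{cl}\mathcal L(z)=\{u\le0\}=A$ for every $z\in V$.

*Step 3: the normals.* In $\{s>0\}$, the set $A$ is the union of the four sets $\{h_n\ge0\}$, where
$$h_n:=\langle n\tau,w-\phi\rangle-\delta s,\qquad n\in\{\pm1\pm i\}.$$
At a boundary point one has $|w-\phi|\le\delta s$. Hence (5.2) gives
$$|\partial_th_n|\ge|\partial_t\phi|-\sqrt2K\delta\ge\frac1{2K},\qquad|\nabla h_n|\le8K.$$
A Fréchet normal to $A$ there is also normal to $\{h_n\ge0\}$ for an index with $h_n=0$. It is therefore a multiple of $\nabla h_n$.

The remaining boundary points of $A$ lie on $V$. The set $A$ contains $\{s\le0\}$ and $\{|w|\ge(K+1)s\}$, and the convex hull of their union is $\mathbb R^4$. So the only Fréchet normal at a point of $V$ is zero. Passing to limits, we obtain

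$$|\langle z^*,e\rangle|\ge\frac{|z^*|}{16K^2}\qquad\text{for all }z\in A,\ z^*\in N(z;A). \tag{5.3}$$

*Step 4: the optimization problem.* All values in (5.1) lie on $V$, so all feasible points are optimal. Here $q=y-x$ and $Q=N(\cdot;\mathbb R_+)$. The $x$-component of (1.3) gives $p^*=\langle z^*,e\rangle$, which verifies the Fredholm condition.

The $y$-component says that $-2p^*\in D^*Q(p^*)$. Every $y^*\in D^*Q(p^*)$ satisfies $y^*p^*\ge0$, as is seen from the two rays forming $\operatorname{gph}Q$. Thus $\langle z^*,e\rangle=0$, and (5.3) excludes (1.4). Since (1.2) implies (1.3), this proves (i).

For (ii), write $a=(s,w)$ and replace $u$ by $u\circ\Xi$, where $\Xi(a,t)=(|a|a,t)$. This homeomorphism fixes $V$ and is a diffeomorphism off $V$. By (5.3), Fréchet normals to $\Xi^{-1}(A)$ off $V$ satisfy
$$|a^*|\le32K^2|a|\,|t^*|.$$
On $V$ they still vanish, because $\Xi$ preserves the two cones used in Step 3. The basic normal cone at each point of $V$, and its closed convex hull, therefore lie in $\mathbb Re$. Every multiplier is orthogonal to $e$, so (ii) follows.

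For $m>4$, let the utilities be independent of the additional coordinates. For (iii), take as the cost the inclusion of $V\times\mathbb R^{k-1}\times\{0\}$ into $\mathbb R^4\times\mathbb R^{m-4}$. △

The level set just constructed oscillates at infinitely many scales, and the solutions are not isolated. With one more criterion, neither feature is needed.

**Theorem 5.2 (a semialgebraic level set with a unique solution).** *There is a topologically regular utility on $\mathbb R^3\times\mathbb R^2$ for which $\operatorname{cl}\mathcal L(0)$ is a semialgebraic cone and $y=0$ is the unique minimizer of $f(y)=(0,y)$ over $\mathbb R^2$, but (1.2) and (1.4) have no common solution there.*

**Proof.** For $(a,b)\in\mathbb R^3\times\mathbb R^2$ with $a\ne0$, put $\eta=b/|a|$. Let $w\in\mathbb R^2\cup\{\infty\}$ be the stereographic image of $a/|a|$.

Let $n_i$, $i\in\mathbb Z/6$, be the vertices of a regular hexagon on the unit circle, so that $n_i=n_{i-1}+n_{i+1}$. Choose semialgebraic $C^1$ functions $\chi_i\colon\mathbb R^2\to[0,1]$, with disjoint compact supports, such that $\chi_i(\eta)=1$ when $|\eta+n_i|\le1/4$. For small $\delta>0$, put
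$$h_i=\langle n_i,w-\eta\rangle-\delta(1+2\chi_i(\eta)),\qquad A=\{0\}\cup\{a\ne0,\ |\eta|\le1,\ \max_ih_i\ge0\}.$$
The last inequality is regarded as true when $w=\infty$. The set $A$ is a closed semialgebraic cone. It meets $\{a=0\}$ only at the origin and projects onto $\mathbb R^3$.

Let $p_\eta(\omega)=\max_i\langle n_i,\omega\rangle/\big(\delta(1+2\chi_i(\eta))\big)$. The formula
$$w=\eta+\frac{\omega}{|\omega|\,p_\eta(\omega)},$$
with $w=\infty$ at $\omega=0$, defines an open embedding of the $(\omega,\eta)$-space $\mathbb R^4$ into $\mathbb S^4$. It takes the ball $\{|\omega|\le1,\ |\eta|\le1\}$ onto $A\cap\mathbb S^4$. By Brown's theorem [6], a bicollared three-sphere in $\mathbb S^4$ is carried onto the equator by a homeomorphism of $\mathbb S^4$. Extending this homeomorphism radially gives a topologically regular utility $u$ with $u(0)=0$ and $A=\{u\le0\}$. Thus $y=0$ is the unique minimizer.

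Consider a Fréchet normal to $A$ at a nonzero point, written in the coordinates $(|a|,w,\eta)$. Its first component is zero. If $\max_ih_i>0$, it has no $w$-component either. Otherwise choose $i$ with $h_i=0$. Then $|\eta+n_i|>1/4$, because $\chi_i(\eta)=1$ would give $h_i=h_{i-1}+h_{i+1}-\delta<0$. The normal has the form
$$w^*=-\lambda n_i,\qquad\eta^*=\lambda\big(n_i+2\delta\nabla\chi_i(\eta)\big)+\mu\eta,$$
where $\lambda,\mu\ge0$, and $\mu=0$ unless $|\eta|=1$. Since $|\lambda n_i+\mu\eta|\ge\lambda/8$, a small $\delta$ gives $|\eta^*|\ge|w^*|/16$.

The coordinate $w$ is bounded wherever $w^*\ne0$. In the original coordinates we therefore obtain $|a^*|\le\text{const}\,|b^*|$ uniformly. At the origin, a Fréchet normal with $b^*=0$ vanishes because $A$ projects onto $\mathbb R^3$. Hence $N(0;A)$ contains no nonzero vector with $b^*=0$, whereas (1.2) requires $b^*=0$. △

## References

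[1] T. Q. Bao and B. S. Mordukhovich, Set-valued optimization in welfare economics, *Adv. Math. Econ.* 13 (2010), 113–153.

[2] S. Bellaassali and A. Jourani, Lagrange multipliers for multiobjective programs with a general preference, *Set-Valued Anal.* 16 (2008), 229–243.

[3] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007), 556–572.

[4] J. M. Borwein and A. Jofré, A nonconvex separation property in Banach spaces, *Math. Methods Oper. Res.* 48 (1998), 169–179.

[5] A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.* 45 (2007), 2054–2064.

[6] M. Brown, A proof of the generalized Schoenflies theorem, *Bull. Amer. Math. Soc.* 66 (1960), 74–76.

[7] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[8] A. Y. Kruger, About intrinsic transversality of pairs of sets, *Set-Valued Var. Anal.* 26 (2018), 111–142.

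[9] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[10] B. S. Mordukhovich, Multiobjective optimization problems with equilibrium constraints, *Math. Program.* 117 (2009), 331–354.

[11] B. S. Mordukhovich, J. S. Treiman and Q. J. Zhu, An extended extremal principle with applications to multiobjective optimization, *SIAM J. Optim.* 14 (2003), 359–379.

[12] J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954), 383–396.

[13] W. Pawłucki, Quasi-regular boundary and Stokes' formula for a sub-analytic leaf, in *Seminar on Deformations*, Lecture Notes in Math. 1165, Springer, Berlin, 1985, 235–252.

[14] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] H. Whitney, On regular closed curves in the plane, *Compositio Math.* 4 (1937), 276–284.

[16] J. J. Ye and Q. J. Zhu, Multiobjective optimization problem with variational inequality constraints, *Math. Program.* 96 (2003), 139–160.

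[17] Q. J. Zhu, Hamiltonian necessary conditions for a multiobjective optimal control problem with endpoint constraints, *SIAM J. Control Optim.* 39 (2000), 97–112.
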